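# A Short Proof of the Scalar Reduction of Vector Delay Nonlinear Systems with Nondecreasing Majorants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Pinsky bounds the norm of a solution to a vector nonlinear delay system by the solution to a scalar delay equation built from a majorant of the nonlinearity. We prove this bound for nondecreasing majorants by subtracting two integral relations and estimating the positive part of the difference. The proof uses no intermediate equation and no comparison or existence theorem. The original statement omits monotonicity, and we show by an example that it is false without it. Moreover, in every dimension at least two, it fails for each majorant that is not nondecreasing. In these dimensions, the short proof therefore covers exactly the majorants for which the original theorem is true.

**Keywords.** Delay nonlinear systems, Variable coefficients, Bounds on solution norms, Scalar auxiliary equation, Gronwall argument.

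## 1. Introduction

Boundedness and stability of a vector system are often studied by comparing the norms of its solutions with the solutions to one scalar equation. Nohel [4] traces this technique to Conti and Wintner and applies it to Volterra integral systems; see also [3], [10], [11]. For delay equations, the role of monotonicity in such comparisons is well known [9, Chapter 5].

Pinsky and Koblik [8] considered a scalar equation whose coefficients come from the norm and the condition number of a fundamental matrix. Pinsky [5] extended it to systems with several variable delays. His main result, [5, Theorem 1], states that the scalar solution bounds the norm of the vector solution when their histories are matched. The boundedness and stability criteria of that paper rest on this bound.

The argument in [5] passes through three intermediate functions $X_1,X_2,X_3$, each defined by its own equation. The decisive inequalities $|x|\le |X_1|$ and $|x|\le X_2$ are asserted without a comparison argument, as they are in the related papers [6], [7]. For a nondecreasing majorant, there are two standard ways to obtain the bound on $|x|$. One is a comparison theorem for Volterra inequalities, usually proved through strict inequalities, perturbed equations and passage to a maximal solution [3]. The other is to differentiate an integral majorant and apply the delay comparison lemma [5, Lemma 3], which in turn rests on the comparison theorem for ODEs.

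This paper gives a complete proof that needs neither route and works only with the two given solutions. Its ingredients are classical: variation of parameters, the method of steps, and the argument of Gronwall [2] and Bellman [1], which is written out in one line. Applying that argument to a positive part is also a familiar device. The scalar equation itself is Pinsky's.

One hypothesis has to be added. **As printed, [5, Theorem 1] is false**, because it does not require the majorant to be nondecreasing. All majorants constructed in [5] have this property. We show that, in dimension at least two, no weaker condition on the majorant can repair the statement.

Section 2 fixes the setting. Section 3 contains the whole proof, followed by a variant without a Lipschitz condition. Section 4 shows that monotonicity is necessary, and Section 5 concludes. The Appendix explains how to make any majorant nondecreasing.

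## 2. Notation, Governing Equations, and Assumptions

**2.1. Notation.** The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, and $\|\varphi\|$ is the supremum norm of a history function. For a function $u$ of time, we write

$$f[u](t)=f\big(t,u(t),u(t-h_1(t)),\dots,u(t-h_m(t))\big),$$

and define $L[u](t)$ in the same way. The state arguments of $f$ and $L$ are numbered $0,\dots,m$, with index $0$ for the undelayed one.

**2.2. Governing Equations.** The vector system in $\mathbb R^n$ is

$$\dot x=A(t)x+f[x](t)+F(t),\quad t\ge t_0;\qquad x=\varphi\ \text{ on }[t_0-\bar h,t_0].\tag{2.1}$$

A majorant of $f$ is a function $L:[t_0,\infty)\times\mathbb R_{\ge0}^{m+1}\to\mathbb R_{\ge0}$ such that

$$|f(t,\chi_0,\dots,\chi_m)|\le L(t,|\chi_0|,\dots,|\chi_m|),\qquad t\ge t_0,\ \chi_i\in\mathbb R^n.\tag{2.2}$$

Let $\dot w=A(t)w$, $w(t_0)=I$, and put

$$p(t)=\frac{d}{dt}\ln|w(t)|,\qquad c(t)=|w(t)|\,|w^{-1}(t)|.$$

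The scalar auxiliary equation, for $y\ge0$, is

$$\dot y=p(t)y+c(t)\big(L[y](t)+|F(t)|\big),\quad t\ge t_0;\qquad y=|\varphi|\ \text{ on }[t_0-\bar h,t_0].\tag{2.3}$$

The positive function $|w|$ is locally Lipschitz but may have corners. Accordingly, solutions are continuous functions that are locally absolutely continuous for $t\ge t_0$ and satisfy the equation almost everywhere. This includes solutions in the sense of [5], where the dot is the upper right Dini derivative, since a continuous function with a locally bounded Dini derivative is locally Lipschitz.

**2.3. Assumptions.** The hypotheses of [5, Theorem 1] can be grouped as follows.

- **(H1)** $A,f,F,\varphi,h_i$ are continuous, and $0<\underline h\le h_i(t)\le\bar h$.
- **(H2)** $L(t,\zeta_0,\dots,\zeta_m)$ is a continuous majorant of $f$. It is locally Lipschitz in $\zeta_0$, that is, Lipschitz in $\zeta_0$ on each compact subset of its domain.
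- **(H3)** $f$ is locally Lipschitz in $\chi_0$, $f(t,0)=0$, $L(t,0)=0$, and $F$ is bounded. For some $\bar\varphi>0$, both (2.1) and (2.3) have unique solutions for all $t\ge t_0$ whenever $\|\varphi\|\le\bar\varphi$.

Its conclusion is that $|x(t)|\le y(t)$ for these histories and all $t\ge t_0$. Our proof does not use (H3). It uses the missing condition

- **(M)** $L$ is nondecreasing in each of $\zeta_0,\dots,\zeta_m$.

## 3. The Bound by the Scalar Auxiliary Equation

By the product rule, equations (2.1) and (2.3) say that

$$\frac{d}{dt}\big(w^{-1}x\big)=w^{-1}\big(f[x]+F\big),\qquad \frac{d}{dt}\frac{y}{|w|}=|w^{-1}|\big(L[y]+|F|\big).$$

Integrating, and using (2.2) in the first relation, we obtain

$$|x(t)|\le|w(t)|\Big(|\varphi(t_0)|+\int_{t_0}^t|w^{-1}|\big(L[\,|x|\,]+|F|\big)\,ds\Big),\tag{3.1}$$

$$y(t)=|w(t)|\Big(|\varphi(t_0)|+\int_{t_0}^t|w^{-1}|\big(L[y]+|F|\big)\,ds\Big).\tag{3.2}$$

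Subtracting these relations gives the main result.

**Theorem 1.** Assume (H1), (H2) and (M), and let $x$ and $y$ solve (2.1) and (2.3) up to a time $T$. Then

$$|x(t)|\le y(t),\qquad t_0\le t\le T.\tag{3.3}$$

In particular, the bound holds for all $t\ge t_0$ when both solutions are global.

**Proof.** All times below are at most $T$. Put $v=\max\{|x|-y,0\}$. Let $R$ bound $|x|$ and $y$, and let $K$ be a Lipschitz constant of $L$ in $\zeta_0$ on $[t_0,T]\times[0,R]^{m+1}$.

Suppose that $v=0$ up to a time $\tau\ge t_0$, as is the case for $\tau=t_0$. If $t_0\le s\le\tau+\underline h$, then every delayed time $s-h_i(s)$ is at most $\tau$. Hence (M) gives

$$L[\,|x|\,](s)\le L\big(s,\,y(s)+v(s),\,y(s-h_1(s)),\dots,y(s-h_m(s))\big)\le L[y](s)+Kv(s).$$

Subtracting (3.2) from (3.1), with $C=K\max|w|\max|w^{-1}|$, yields

$$v(t)\le C\int_{t_0}^t v\,ds,\qquad t_0\le t\le\tau+\underline h.$$

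Thus $e^{-Ct}\int_{t_0}^t v\,ds$ is nonincreasing on this interval. It is also nonnegative and starts at zero, so $v=0$ up to $\tau+\underline h$. Finitely many such steps reach $T$. □

This completes the proof of the corrected theorem of [5]. Nothing below is needed for it.

The later formulation [7, Theorem 1] drops the Lipschitz conditions and the constant $\underline h$, and keeps uniqueness. With (M) added, and with uniqueness understood on every initial interval, it also follows quickly from (3.1). Here we use the classical method of monotone successive approximations; compare [11].

**Theorem 2.** Let $A,f,F,\varphi,h_i$ be continuous, with $0\le h_i\le\bar h$, and let $L$ be a continuous majorant satisfying (M). Let $x$ and $y$ solve (2.1) and (2.3) up to $T$. Assume that every solution to (2.3) on an interval $[t_0,\tau]$, $\tau\le T$, coincides there with $y$. Then (3.3) holds.

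**Proof.** Let $Su$ equal $|\varphi|$ on the history interval, and equal the right side of (3.2), with $u$ in place of $y$, on $[t_0,T]$. The map $S$ preserves order, its continuous fixed points solve (2.3), and $|x|\le S|x|$.

Take a constant $R$ larger than the maxima of $|x|$ and $y$. The sequence $u_0=|x|$, $u_{k+1}=\min\{R,Su_k\}$ increases to a limit $u\ge|x|$. Bounded convergence gives $u=\min\{R,Su\}$, so $u$ is continuous. Until it first reaches $R$, the function $u$ solves (2.3) and hence equals $y$. Since $\max y<R$, it never reaches $R$. Therefore $y=u\ge|x|$. □

## 4. Necessity of Monotonicity

We begin with an explicit counterexample to the statements printed in [5]–[7].

**Example.** Take $n=m=1$, $t_0=0$, $h_1=1$, $A=0$ and $\varphi\equiv1$, so that $p=0$ and $c=1$. Let $F(t)=\sin t$ on $[0,2\pi]$ and $F(t)=0$ afterwards. Set

$$L(t,\zeta_0,\zeta_1)=\max\{t-8,0\}\,\zeta_1^2(5-\zeta_1)^2,\qquad f(t,\chi_0,\chi_1)=L(t,|\chi_0|,|\chi_1|).$$

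For every history, both equations are solved uniquely and globally by successive integrations, and (H1)–(H3) hold. On $[2\pi,8]$, which contains $[7,8]$, we have $x=1$ and $y=5$. Hence $\dot x=16(t-8)$ and $\dot y=0$ on $[8,9]$, and

$$x(9)=9>5=y(9).$$

For vector systems, every violation of (M) leads to such a failure.

**Theorem 3.** Fix $n\ge2$, $m\ge1$ and $t_0$. Let $L\ge0$ be continuous and locally Lipschitz in $\zeta_0$, with $L(t,0)=0$. The bound $|x|\le y$ holds for all systems and histories satisfying (H1)–(H3) with this $L$ if and only if $L$ satisfies (M).

**Proof.** Sufficiency is Theorem 1. Suppose that (M) fails. By continuity, there are $t_1>t_0$ and vectors $\eta,\zeta$ with $0<\eta_i\le\zeta_i$ such that

$$M:=L(t_1,\eta)>L(t_1,\zeta).$$

We build a system in which, at time $t_1$, the state arguments of $L[y]$ equal $\zeta$ and those of $L[\,|x|\,]$ are close to $\eta$.

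*Construction.* Choose distinct constant delays $h_1,\dots,h_m\in(0,t_1-t_0)$, and put $h_0=0$. Choose $C^1$ functions $Y>0$ and $0<b\le1$, both equal to $1$ for $t\le t_0$, with

$$Y(t_1-h_i)=\zeta_i,\qquad b(t_1-h_i)=\eta_i/\zeta_i\quad(0\le i\le m),\qquad \dot b(t_1)=0.$$

After $t_1$, let $b$ be nondecreasing and equal to $1$ from a time $t_2\in(t_1,t_1+1)$ onwards. This continuation will be chosen last, and it affects nothing up to $t_1$.

Let $J=[t_0,t_1+1]$, let $\mathbf e$ be the last coordinate vector, and let $F_0>0$ be a large constant. Define

$$A=\operatorname{diag}\big(p,\dots,p,\;p+\dot b/b\big),\qquad f=\min\{M,L(t,|\chi_0|,\dots,|\chi_m|)\}\,\mathbf e,\qquad F=F_0\mathbf e,\qquad \varphi\equiv\mathbf e,$$

where

$$p=\frac{\dot Y}{Y}-\frac{L[Y]+F_0}{bY}\quad\text{on }J.$$

Since $n\ge2$ and $b\le1$, we have $|w|=\exp\int_{t_0}^tp\,ds$ and $c=1/b$. Thus $p$ is indeed the coefficient in (2.3), and $y=Y$ solves (2.3) on $J$.

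*Verification of the hypotheses.* Put $R=2\max_JY\ge2$ and $\Lambda(t)=\max_{[0,R]^{m+1}}L(t,\cdot)$. If $F_0>\max_J(R|\dot Y|/Y+\Lambda)$, then on $J$

$$pR+c(\Lambda+F_0)\le\big(R|\dot Y|/Y+\Lambda-F_0\big)/b<0.$$

Extend $p$ continuously beyond $J$ by keeping the left side constant. A scalar solution with history in $[0,1]$ then cannot reach $R$. It cannot leave through $0$ either, since $F_0>0$, so it is global. Vector solutions are global because $f$ is bounded. Local existence and uniqueness for both equations follow from the ODE theorem on successive steps, since $f$ and $L$ are locally Lipschitz in the undelayed state. Hence (H1)–(H3) hold with $\bar\varphi=1$.

*Failure of the bound.* The solution $x$ is a multiple of $\mathbf e$, so we may write $x=(1+u)bY\mathbf e$. With $g=|f[x]|\in[0,M]$, substitution into (2.1) gives

$$bY\dot u=g-L[Y]-\big(F_0+L[Y]\big)u\quad\text{on }J,\qquad u(t_0)=0.\tag{4.1}$$

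Let $B=M+\max_JL[Y]$. Then $u\dot u<0$ whenever $|u|>B/F_0$, so $|u|\le B/F_0$ on $J$. Consequently, as $F_0\to\infty$,

$$g-(1+u)L[Y]\longrightarrow\min\{M,L[bY]\}-L[Y]$$

uniformly on $[t_0,t_1]$. The limit is continuous and equals $M-L(t_1,\zeta)>0$ at $t_1$. Hence there are $\gamma,\delta>0$ such that, for all large $F_0$,

$$bY\dot u\ge\gamma-F_0u\quad\text{on }[t_1-\delta,t_1].$$

Integrating this linear inequality, and using $bY\le R$ and $F_0u\ge-B$, gives

$$F_0u(t_1)\ge\gamma-(B+\gamma)e^{-F_0\delta/R}.$$

Fix $F_0$ so large that all the preceding estimates hold and $u(t_1)>0$. On $[t_1,t_1+1]$ we have $b\ge b(t_1)$, so (4.1) bounds $|\dot u|$ independently of the continuation of $b$. Choosing $t_2$ close enough to $t_1$ therefore ensures $u(t_2)>0$. Since $b(t_2)=1$,

$$|x(t_2)|=(1+u(t_2))Y(t_2)>y(t_2).\qquad\square$$

## 5. Conclusion

For a nondecreasing majorant that is locally Lipschitz in the undelayed state, Pinsky's bound follows from two integrations and one linear estimate for $\max\{|x|-y,0\}$. Boundedness or decay of the scalar solution then passes to the matched vector solution. In dimension at least two, monotonicity is also necessary for the bound to hold for all systems with a given majorant. It should therefore be included among the hypotheses wherever the general reduction theorem is invoked.

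**Appendix.** The majorants constructed in [5, Section 6 and Appendix] are polynomials in $\zeta$ with nonnegative coefficients, so they satisfy (M). For any other $L$ satisfying (H2), put

$$L^*(t,\zeta)=\max_{\theta\in[0,1]^{m+1}}L(t,\theta_0\zeta_0,\dots,\theta_m\zeta_m).$$

This is the least function above $L$ that satisfies (M). It is continuous, and on each set $[t_0,T]\times[0,R]^{m+1}$ it inherits the Lipschitz constant of $L$ in $\zeta_0$. Thus Theorem 1, with $L^*$ in (2.3), applies to every system admitted in [5, Theorem 1], for as long as the resulting scalar solution exists.
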